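\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}

\title[Spectral measures and Brownian filtrations]{Tsirelson spectral measures and Brownian filtrations: the sharp threshold and an isospectral counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
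Let $f$ be a square integrable probability density on the classical Wiener space, and let $\rho_f$ be its Tsirelson spectral measure, which is carried by the finite subsets $K$ of $[0,1]$. For a nondecreasing concave weight $\varphi$ with $\varphi(0)=0$, we prove that the condition $\int\varphi(|K|)\,d\rho_f<\infty$ forces the filtration to remain Brownian after the change of measure if and only if $\sum\varphi(n)/n^2=\infty$. In that case the innovation process itself generates the filtration. The main step is the construction of two bounded densities with the same spectral measure and with $\rho_f(|K|>N)=O(1/N)$. One satisfies the innovation conjecture, while the filtration of the other cannot be immersed in that of any noise. We also give an exact criterion, which involves the positions of the points of $K$, for classes of laws defined by an upper bound on noise sensitivity. Finally, every causal filter of finite mean energy is shown to have the same spectral measure as an invertible one.
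\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Stochastic analysis, Tsirelson's spectral measure, Brownian filtrations, Innovation process, Noise sensitivity.\\
\textbf{Mathematics Subject Classification:} 60H30; 60G07; 60G35; 60H07.

\section{Introduction}

This paper studies what the \textsc{Tsirelson} spectral measure of a likelihood ratio says about the information carried by the observed signal. Let $\nu=f\mu_W$ be the law of an observation on $[0,1]$, where $\mu_W$ is the one-dimensional \textsc{Wiener} measure and $f\in L^2(\mu_W)$. The spectral measure $\rho_f$ is a finite measure on the finite subsets $K$ of $[0,1]$ (see \cite{TsSurvey}). \textsc{Lassalle} \cite{Lassalle} proposed to use it in nonlinear filtering, in the role that the usual spectral measure plays for linear filters \cite{Koopmans}. His criteria for invertibility and for the innovation conjecture compare one value of $\rho_f$ with an exponential moment of a drift. Like the entropic criteria of \textsc{\"Ust\"unel} \cite{U09,U15}, they are equalities which involve more data than the spectral measure.

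Two different things can go wrong under $\nu$. First, the innovation process may fail to generate the observations. This does not happen for an independent signal of finite mean energy \cite{AM}, but it does in \textsc{Tsirelson}'s equation \cite{Ts75}. That failure can be repaired, since \textsc{\'Emery} and \textsc{Schachermayer} \cite{ES99} showed that another Brownian motion generates the filtration. Second, there may be no generating Brownian motion at all. This was discovered by \textsc{Dubins}, \textsc{Feldman}, \textsc{Smorodinsky} and \textsc{Tsirelson} \cite{DFST}, and it can occur with $f$ uniformly close to $1$ \cite{FT}; see also \cite{TsICM}. On the positive side, \textsc{\"Ust\"unel} and \textsc{Zakai} \cite{UZ07} obtained invertibility for drifts with one \textsc{Malliavin} derivative, under integrability conditions of exponential type. We address the following questions.

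\begin{enumerate}[{\bf (1)}]
\item Which bounds on $\rho_f$ guarantee that the filtration is Brownian, and which guarantee that the innovation generates it?
\item Does $\rho_f$ determine either property for an individual law?
\item Can the spectral measure of a filter rule out a realizable inverse?
\end{enumerate}

Concerning (1), the two thresholds coincide. If
\begin{equation}\label{logcond}
\liminf_{N\to\infty}\ \frac1{\log N}\int\min(|K|,N)\,\rho_f(dK)=0,
\end{equation}
then the innovation generates the filtration (Theorem~\ref{ThmPos}). On the other hand, there is a density with $\rho_f(|K|>N)=O(1/N)$ whose filtration cannot be immersed in that of a Brownian motion of any dimension, nor of any other noise (Theorem~\ref{ThmIso}). It is uniformly close to $1$ and its drift is bounded. For this density the quotient in \eqref{logcond} stays bounded. Hence, for nondecreasing concave $\varphi$ with $\varphi(0)=0$, finiteness of $\int\varphi(|K|)d\rho_f$ forces a Brownian filtration exactly when $\sum\varphi(n)/n^2=\infty$ (Corollary~\ref{CorMoment}). In particular, the critical \textsc{Sobolev} exponent for the phenomenon of \cite{DFST} is $1$. Theorem~\ref{ThmExact} gives the corresponding dichotomy for the class of laws which are no more noise sensitive than an arbitrary reference measure.

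The answer to (2) is negative. The density just described has exactly the same spectral measure as a density which satisfies the innovation conjecture. Thus no necessary and sufficient criterion can be stated in terms of $\rho_f$ alone, and some extra data, such as the drift in \cite{Lassalle}, cannot be avoided. The answer to (3) is also negative. For every filter of finite mean energy, a generic change of the signs of its chaos kernels produces an invertible filter (Theorem~\ref{ThmFact}). This is a nonlinear counterpart of minimum phase factorization.

The main difficulty lies in Theorem~\ref{ThmIso}. To defeat the innovation conjecture, one has to keep apart two solutions driven by the same Brownian motion. To defeat every noise, one has to keep them apart under \emph{every} real-time coupling which starts independently, and such a coupling can steer a given statistic of the two paths together. Moreover, at the critical regularity our construction can spend only a bounded \textsc{Dirichlet} energy per scale. We use the fact that steering creates quadratic variation in the difference of the paths. Each stage of the construction measures the quadratic variation created during the preceding stage and amplifies it.

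Several ingredients come from elsewhere. The cascade of time intervals is that of \cite{Ts75,DFST}. The obstruction by couplings goes back to \textsc{Vershik}'s standardness and \textsc{Tsirelson}'s cosiness \cite{TsTriple,ES01}. The map \eqref{Phi} is the random \textsc{Fourier} feature map of \cite{RR}. For the sufficient condition we adapt the logarithmic estimate of \textsc{Crippa} and \textsc{De Lellis} \cite{CDL}, and we interpolate between two solutions as in \cite{KR,FF}. For the link between spectrum and noise sensitivity, see \cite{BKS,TsSurvey}, and for time-dependent decoupling, see \cite{GY}.

The paper is organized as follows. Section~\ref{S2} fixes the notation and defines a spectral index. Section~\ref{S3} treats the case where this index vanishes. Section~\ref{S4} constructs the isospectral pair. Section~\ref{S5} deduces the exact thresholds, and Section~\ref{S6} deals with question (3).

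\section{Preliminaries and notation}\label{S2}

\subsection{Wiener functionals and their spectral measures}

We denote by $W$ the evaluation process on $C([0,1],\mathbb R)$, by $(\F_t)$ its filtration completed under $\mu_W$, and by $D$ the \textsc{Malliavin} derivative \cite{Nualart}. The space $L^2_a$ consists of the progressively measurable processes $u$ with $\E\int_0^1u_t^2dt<\infty$ under $\mu_W$. If $g=\sum_nI_n(g_n)$ is the chaos expansion of $g\in L^2(\mu_W)$, its spectral measure is
\[
\rho_g(\mathcal K)=g_0^2\,1_{\mathcal K}(\emptyset)+\sum_{n\ge1}n!\int_{[0,1]^n}g_n(t_1,\dots,t_n)^2\,1_{\mathcal K}(\{t_1,\dots,t_n\})\,dt_1\cdots dt_n .
\]
We regard the kernels $(g_n)$ as one function of the finite set $K$, whose cardinality is $|K|$. The following facts are read off the expansion.

\begin{enumerate}
\item[(S1)] For bounded Borel $s\ge0$, we have $\int\sum_{r\in K}s(r)\,d\rho_g=\E\int_0^1s(r)|D_rg|^2dr$. Also $\int|K|^2d\rho_g=\E\|Dg\|^2+\E\|D^2g\|^2$. Both hold whenever the derivatives exist in $L^2$.
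\item[(S2)] If $g=\int_0^1u\,dW$, then $\rho_g$ is the image of $dt\,\rho_{u_t}(dK)$ under $(t,K)\mapsto K\cup\{t\}$, and $t$ is the last point of that set.
\item[(S3)] If $\epsilon:[0,1]\to\{-1,1\}$ is Borel, then $g$ and $g(\int_0^\cdot\epsilon\,dW)$ have the same spectral measure.
\end{enumerate}

We write $\rho|_\tau$ for the restriction of $\rho$ to $\{K\subset[0,\tau]\}$. Thus $\rho_g|_\tau$ is the spectral measure of $\E[g|\F_\tau]$.

\subsection{Noise filters}

To $u\in L^2_a$ we associate the filter $F^u_t=W_t+\int_0^tu_rdr$. Its spectral measure $\rho^u$ is by definition that of $\int_0^1u\,dW$. The filter is \emph{invertible}, or has a realizable inverse, if each $W_t$ is $\mu_W$-a.s.\ a function of $(F^u_r)_{r\le t}$.

We use the \textsc{Yamada--Watanabe} theorem in the following form \cite[Theorem IX.1.7]{RY}. Suppose that pathwise uniqueness holds for $dX_t=b_t(X)dt+d\beta_t$, $X_0=0$, where $b$ is a predictable functional of the path. Then every solution is adapted to the completed filtration of $\beta$.

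\subsection{Innovations, Brownian filtrations and noises}

From now on, a \emph{density} is a nonnegative $f\in L^2(\mu_W)$ of mean one. Put $\nu=f\mu_W$ and $f_t=\E[f|\F_t]=1+\int_0^ta\,dW$, so that $\rho_f=\delta_\emptyset+\rho^a$. Under $\nu$ we have $\inf_tf_t>0$ a.s., and
\[
\beta_t=W_t-\int_0^tv_r\,dr,\qquad v_t=a_t/f_t,
\]
is a Brownian motion. We call $v$ the drift and $\beta$ the innovation of $f$. If $\nu$ is the law of an observation $Y=B+\int_0^\cdot h_rdr$, with an adapted signal $h$ of finite mean energy, then $\beta(Y)$ is the usual innovation process of $Y$.

\begin{definition}\label{DefNoise}
A \emph{noise} consists of an initial $\sigma$-field $\N_0$ and of $\sigma$-fields $\N_{r,t}$, $0\le r\le t\le1$, with the following properties up to null sets. The $\sigma$-fields $\N_0$ and $\N_{0,1}$ are independent. For $r\le\tau\le t$, the $\sigma$-fields $\N_{r,\tau}$ and $\N_{\tau,t}$ are independent and generate $\N_{r,t}$. For $r<1$, we have $\N_{r,1}=\bigvee_{\tau>r}\N_{\tau,1}$. The filtration of the noise is $\N_t=\N_0\vee\N_{0,t}$.
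\end{definition}

This covers Brownian motions of finite or infinite dimension, \textsc{L\'evy} processes, and the nonclassical noises of \cite{TsSurvey}. We consider three properties of a density $f$.

\begin{enumerate}
\item[(I)] The \emph{innovation conjecture} holds: each $W_t$ is $\nu$-a.s.\ a function of $(\beta_r)_{r\le t}$.
\item[(B)] The usual augmentation under $\nu$ of the filtration of $W$ is generated by a Brownian motion.
\item[(N)] There are a noise and an $(\N_t)$-adapted process $X$ of law $\nu$ such that $\beta(X)$ is an $(\N_t)$-Brownian motion.
\end{enumerate}

Clearly (I) implies (B), and (B) implies (N). Property (N) also holds whenever a copy of the filtration is \emph{immersed} in that of a noise, which means that its martingales remain martingales there.

An \emph{admissible coupling} is a pair $X,X'$ of processes of law $\nu$, adapted to one filtration $(\A_t)$, such that $\beta(X)$ and $\beta(X')$ are $(\A_t)$-Brownian motions and $\langle X,X'\rangle=0$ on some deterministic interval $[0,t_0]$ with $t_0>0$. The next lemma is the standard argument of \cite{TsTriple,ES01}.

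\begin{lemma}\label{LemCosy}
If $f$ satisfies \textup{(N)}, there is a sequence of admissible couplings along which $\|X-X'\|_\infty\to0$ in probability.
\end{lemma}

\begin{proof}
Replace $\N_{0,t_0}$ by an independent copy, keep $\N_0\vee\N_{t_0,1}$, and let $X'$ be the resulting copy of $X$. The joint filtration is obtained from either of the two noise filtrations by adding information independent of that whole noise. Hence both innovations remain Brownian motions in it. On $[0,t_0]$ they are independent given $\N_0$, so their bracket vanishes there.

The $\sigma$-fields $\N_0\vee\N_{t_0,1}$ increase to $\N_1$ as $t_0\downarrow0$. So $X$ is a limit in probability of paths measurable with respect to them. These paths are unchanged by the replacement, and they approximate $X'$ equally well.
\end{proof}

\subsection{The spectral index}

A \emph{profile} is a nondecreasing function $s:[0,1]\to(0,1]$. Put $\pi_s(K)=\prod_{r\in K}(1-s(r))$.

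\begin{definition}
For a finite Borel measure $\rho$ carried by the finite subsets of $[0,1]$, set
\[
\CC_s(\rho)=\int_{K\neq\emptyset}\frac{1-\pi_s(K\setminus\{\max K\})}{s(\max K)}\,\rho(dK),
\qquad
\kappa(\rho)=\liminf_{\sigma\downarrow0}\frac{\inf_{s\le\sigma}\CC_s(\rho)}{\log(1/\sigma)},
\]
where the infimum is over profiles. We call $\kappa(\rho)$ the \emph{index} of $\rho$. We write $\rho'\preceq\rho$ if there is a constant $C$ such that $\CC_s(\rho')\le C(1+\CC_s(\rho))$ for every profile $s$.
\end{definition}

The quantity $\CC_s$ measures sensitivity to a perturbation of intensity $s(t)$ at time $t$. Indeed, let $W,W'$ be Brownian motions in a common filtration with $d\langle W,W'\rangle_t=(1-s(t))dt$. Then $\E[g(W)g(W')]=\int\pi_s\,d\rho_g$, and (S2) gives
\begin{equation}\label{sens}
\CC_s(\rho^u)=\int_0^1\frac{dt}{s(t)}\int(1-\pi_s)\,d\rho_{u_t}
=\frac12\,\E\int_0^1\frac{|u_t(W)-u_t(W')|^2}{s(t)}\,dt .
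\end{equation}

For real $N\ge1$, let $m_\rho(N)=\int\min(|K|,N)d\rho$. Since $1-\pi_s(K)\le\min(1,\sum_{r\in K}s(r))$ and $s$ is nondecreasing,
\begin{equation}\label{upper}
\CC_s(\rho)\le m_\rho(1/s(\tau))\qquad\text{if $\rho$ is carried by the subsets of $[\tau,1]$.}
\end{equation}
Now take the constant profile $1/N$. From \eqref{upper} and from $1-e^{-x}\ge\frac12\min(x,1)$ we get
\begin{equation}\label{compare}
\kappa(\rho)\le\liminf_{N\to\infty}\frac{m_\rho(N)}{\log N},
\qquad
m_\rho(N)\le2\,\CC_{1/N}(\rho)+\rho(K\ne\emptyset).
\end{equation}

\begin{example}
The index depends on the positions of the points as well as on their number. Suppose that the last two points of $K$ are at distance at least $h>0$, for $\rho$-a.e.\ $K$ with $|K|\ge2$. Take $s$ constant on consecutive half-open intervals of length $h$, and choose its values from right to left, each one small enough. By dominated convergence, $\CC_s(\rho)$ can be made arbitrarily small. So $\kappa(\rho)=0$, however heavy the tail of $|K|$ is.
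\end{example}

\section{Spectral measures of index zero}\label{S3}

\begin{proposition}\label{PropCore}
Let $w\in L^2_a$ be such that $\int_0^1w_t^2dt$ is bounded and $\kappa(\rho^w)=0$. Then $F^w$ is invertible.
\end{proposition}

\begin{proof}
Choose a predictable version of $w$ for which the bound holds on every path. By \textsc{Girsanov}'s theorem, $F^w$ is a Brownian motion under a probability equivalent to $\mu_W$. It therefore suffices to prove pathwise uniqueness for $dX_t=-w_t(X)dt+d\beta_t$.

Let $X,X'$ be two solutions driven by the same $\beta$. Set $k_t=w_t(X)-w_t(X')$ and, for $\theta\in[0,1]$,
\[
X^\theta=X+\theta\int_0^\cdot k_r\,dr=\beta-\int_0^\cdot w^\theta_r\,dr,\qquad w^\theta=(1-\theta)w(X)+\theta w(X').
\]
The process $X^\theta$ is a Brownian motion under $L_\theta\PP$, where $L_\theta=\exp(\int_0^1w^\theta d\beta-\frac12\int_0^1(w^\theta)^2dt)$. Since $\log L_\theta$ is concave in $\theta$, we have $L_\theta\ge L:=\min(L_0,L_1)>0$. Thus
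\begin{equation}\label{domin}
\E[L\,g(X^\theta)]\le\int g\,d\mu_W\qquad\text{for all Borel }g\ge0\text{ and all }\theta\in[0,1].
\end{equation}

Fix a profile $s\le\sigma<1$. Let $\bar w_t$ be obtained by multiplying the kernels of $w_t$ by $\pi_s$, and put
\[
g_1=\int_0^1|w_t-\bar w_t|^2\frac{dt}{s(t)},\qquad
g_2=\int_0^1\int_0^ts(r)|D_r\bar w_t|^2dr\,\frac{dt}{s(t)} .
\]
We have $(1-\pi_s)^2\le1-\pi_s$ and $\pi_s^2\sum_{r\in K}s(r)\le\pi_s\log(1/\pi_s)\le1-\pi_s$. By (S1) and \eqref{sens}, the $\mu_W$-means of $g_1$ and $g_2$ are at most $\CC_s(\rho^w)$. Since $s\ge s(0)>0$, the adapted process $\bar w$ belongs to $L^2([0,1];\mathbb D^{1,2})$. Approximate it in this space by an adapted step process whose values are smooth functions of finitely many values of the path. We keep the notation $\bar w,g_1,g_2$ for the approximation, chosen so that both means are at most $\CC_s(\rho^w)+1$.

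Let $q_t=1+\int_0^tk_r^2\,dr/s(r)$. The ordinary chain rule and the \textsc{Cauchy--Schwarz} inequality give
\[
|\bar w_t(X)-\bar w_t(X')|^2\le q_t\int_0^1\int_0^ts(r)|D_r\bar w_t(X^\theta)|^2dr\,d\theta .
\]
Writing $k_t=(w_t-\bar w_t)(X)-(w_t-\bar w_t)(X')+\bar w_t(X)-\bar w_t(X')$, we obtain
\[
\log q_1=\int_0^1\frac{k_t^2}{s(t)q_t}dt\le3\Big(g_1(X)+g_1(X')+\int_0^1g_2(X^\theta)d\theta\Big).
\]
By \eqref{domin},
\[
\E\Big[L\log\Big(1+\frac1\sigma\int_0^1k_t^2dt\Big)\Big]\le9\big(\CC_s(\rho^w)+1\big).
\]
Take the infimum over $s\le\sigma$, divide by $\log(1/\sigma)$, and apply \textsc{Fatou}'s lemma. This gives $\E[L\,1_{X\ne X'}]\le9\kappa(\rho^w)=0$.
\end{proof}

\begin{lemma}\label{LemLoc}
Let $a\in L^2_a$ and $M\ge1$. Put $f_t=1+\int_0^ta\,dW$, $\|a\|_t^2=\int_0^ta_r^2dr$ and $\chi(y)=\min(1,(M+1-y)^+)$. Let $w$ be either of the processes
\[
\chi(\|a\|_t)\,a_t\qquad\text{or}\qquad\frac{\chi(\|a\|_t)\,a_t}{\max(f_t,1/M)} .
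\]
Then $\int_0^1w_t^2dt\le M^2(M+1)^2$ and $\rho^w\preceq\rho^a$.
\end{lemma}

\begin{proof}
The first claim is clear. For the second, take $W,W'$ as in \eqref{sens}, and let a prime denote evaluation at $W'$. Write $W-W'=\int\sqrt{2s}\,dW''$ with a Brownian motion $W''$. Put
\[
\mathcal I=\int_0^1\frac{|a_t-a'_t|^2}{s(t)}dt,\qquad\hat a_t=a_t1_{\|a\|_t\le M+1},
\]
so that $\E\mathcal I=2\CC_s(\rho^a)$. On the event $\{\|a\|_t\le M+1\}$ we have, in both cases,
\[
|w_t-w'_t|\le M|a_t-a'_t|+|\hat a_t|\big(M\|a-a'\|_t+M^2|f_t-f'_t|\big).
\]
On the same event, $f_t-f'_t=\int_0^t\sqrt s\,dQ$, where
\[
Q=\sqrt2\int_0^\cdot\hat a\,dW''+\int_0^\cdot\frac{a-a'}{\sqrt s}\,dW' .
\]
As $s$ is nondecreasing, integration by parts gives $|f_t-f'_t|^2\le4s(t)\sup Q^2$ there. Also $\|a-a'\|_t^2\le s(t)\mathcal I$.

If $\|a\|_t$ and $\|a'\|_t$ both exceed $M+1$, then $w_t=w'_t=0$. By the symmetry between $W$ and $W'$,
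\begin{align*}
\CC_s(\rho^w)&\le\E\int_0^1\frac{|w_t-w'_t|^2}{s(t)}1_{\|a\|_t\le M+1}\,dt\\
&\le3\,\E\big[M^2\mathcal I+(M+1)^2(M^2\mathcal I+4M^4\sup Q^2)\big].
\end{align*}
Finally, \textsc{Doob}'s inequality gives $\E\sup Q^2\le16(M+1)^2+8\,\E\mathcal I$.
\end{proof}

\begin{theorem}\label{ThmPos}
If $u\in L^2_a$ and $\kappa(\rho^u)=0$, then $F^u$ is invertible. If $f$ is a density and $\kappa(\rho_f)=0$, then $f$ satisfies \textup{(I)}. In particular, \eqref{logcond} implies \textup{(I)}.
\end{theorem}

\begin{proof}
For the filter, let $w$ be the first process of Lemma~\ref{LemLoc}, with $a=u$. For the density, let $w$ be minus the second process. In both cases $\kappa(\rho^w)=0$. By Proposition~\ref{PropCore}, we have $W_t=H^M_t(F^w)$ $\mu_W$-a.s., where $H^M_t$ is a Borel function of the path up to time $t$.

In the first case, $F^w=F^u$ on an event whose $\mu_W$-probability tends to one as $M\to\infty$. In the second case, $F^w=\beta$ on an event whose $\nu$-probability tends to one. Thus $W_t$ is the limit in probability of $H^M_t(F^u)$, respectively of $H^M_t(\beta)$. The last assertion follows from \eqref{compare}.
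\end{proof}

\section{Two densities with the same Tsirelson spectral measure}\label{S4}

\subsection{The construction}

Fix $\delta\in(0,1/4]$. A constant $A\ge1$ and integers $n_k\ge1$ will be chosen in \eqref{choice}. Put
\[
\alpha_k=\delta2^{-k},\qquad\lambda_k=A/\alpha_{k+1},\qquad I_k=[2^{-k},2^{-k+1}]\qquad(k\ge1).
\]
Note that $I_{k+1}$ precedes $I_k$. We rescale the path on $I_k$ to the time interval $[0,2]$:
\[
x^k_t=2^{(k+1)/2}\big(W_{2^{-k}+2^{-k-1}t}-W_{2^{-k}}\big).
\]
Under $\mu_W$, the $x^k$ are independent Brownian motions. Let
\[
\xi_k=\Big(x^k_2-x^k_1,\ \big(x^k_{i/n_k}-x^k_{(i-1)/n_k}\big)_{1\le i\le2n_k}\Big)\in\mathbb R^{2n_k+1}.
\]
Whatever $n_k$ is, $\E|\xi_k|^2=3$ under $\mu_W$.

The first half of $I_k$ is used to compress $\xi_{k+1}$ into one number. Choose a Borel map $(\omega_k,\phi_k):[0,1]\to\mathbb R^{2n_{k+1}+1}\times[0,2\pi]$ which sends \textsc{Lebesgue} measure to the product of the standard Gaussian law and the uniform law. Define
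\begin{equation}\label{Phi}
\Phi_k(t,\xi)=\cos\big(\lambda_k\,\omega_k(t)\cdot\xi+\phi_k(t)\big),\qquad
G_k=\int_0^1\Phi_k(t,\xi_{k+1})\,dx^k_t .
\end{equation}
For all $\xi,\xi'$,
\begin{equation}\label{kernel}
\int_0^1\Phi_k(t,\xi)\Phi_k(t,\xi')\,dt=\tfrac12\exp\big(-\tfrac12\lambda_k^2|\xi-\xi'|^2\big).
\end{equation}

The second half of $I_k$ carries the drift. Let $\epsilon_k:[0,1]\to\{-1,1\}$ be equal to $1$ on the first half, and to $-1$ on the second half, of each cell $[(i-1)/n_k,i/n_k)$. For $t\in[0,1]$, put
\[
y^k_t=x^k_{1+t}-x^k_1,\qquad\tilde y^k_t=\int_0^t\epsilon_k\,dy^k .
\]
Let $\psi(y)=\sqrt{2/\pi}\int_0^ye^{-z^2/2}dz$, which is odd and bounded by $1$. Define
\begin{align*}
T_k&=\alpha_k\sin(G_k)\,\psi(y^k_1),& f&=1+\sum_{k\ge1}T_k,\\
\tilde T_k&=\alpha_k\sin(G_k)\,\psi(\tilde y^k_1),&\tilde f&=1+\sum_{k\ge1}\tilde T_k .
\end{align*}
Both $f$ and $\tilde f$ are densities with values in $[1-\delta,1+\delta]$.

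We now compute their drifts. Put
\[
S_k=1+\sum_{j>k}T_j\in\big[\tfrac78,\tfrac98\big],\qquad Z_k=\frac{\alpha_k\sin G_k}{S_k},\qquad\text{so that }|Z_k|\le\tfrac87\alpha_k\le\tfrac17 .
\]
Let $\Psi(t,y)=\E\,\psi(y+W_{1-t})=\psi(y/\sqrt{2-t})$. The martingale $(f_t)$ equals $S_k$ on the first half of $I_k$. On the second half it equals $S_k(1+Z_k\Psi(t,y^k_t))$ in rescaled time. Hence under $\nu$ there is no drift on the first half, and on the second half
\begin{equation}\label{sde}
dy^k_t=b(t,y^k_t,Z_k)\,dt+d\beta^k_t,\qquad b(t,y,z)=\frac{z\,\partial_y\Psi(t,y)}{1+z\Psi(t,y)},
\end{equation}
where $\beta^k$ is the rescaled innovation.

We have $\pi^{-1/2}e^{-y^2/2}\le\partial_y\Psi\le1$ and $|\partial_y^2\Psi|\le\frac12$. So, for $|z|\le\frac17$,
\begin{equation}\label{bbounds}
|b|\le\tfrac76|z|,\qquad|\partial_yb|\le\tfrac14,\qquad\tfrac13e^{-y^2/2}\le\partial_zb\le2,
\end{equation}
and $\partial_tb$ is bounded. For a fixed value $z$ of $Z_k$, equation \eqref{sde} has a unique strong solution. Its law has density $1+z\psi(y_1)\le2$ with respect to $\mu_W$.

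For $\tilde f$, define $\tilde S_k$ and $\tilde Z_k$ in the same way. There is again no drift on the first half of $I_k$, and on the second half
\begin{equation}\label{sdetilde}
dy^k_t=\epsilon_k(t)\,b(t,\tilde y^k_t,\tilde Z_k)\,dt+d\beta^k_t,\qquad
d\tilde y^k_t=b(t,\tilde y^k_t,\tilde Z_k)\,dt+\epsilon_k(t)\,d\beta^k_t .
\end{equation}
In the original time scale, both drifts are bounded on $I_k$ by $\frac43\alpha_k2^{(k+1)/2}\le2\delta\sqrt t$.

\subsection{The common spectral measure}

\begin{lemma}\label{LemSpec}
We have $\rho_f=\rho_{\tilde f}$. Moreover $\rho_f(|K|>N)\le CA^2/N$ for all $N\ge1$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The variables $T_k$ and $\tilde T_k$ are $\F_{2^{-k+1}}$-measurable and are centered given $\F_{2^{-k}}$. Their kernels are therefore carried by $\{\max K\in I_k\}$. Thus $\rho_f=\delta_\emptyset+\sum_k\rho_{T_k}$, and likewise for $\tilde f$. Since $G_k$ does not depend on the second half of $I_k$, the variable $\tilde T_k$ is obtained from $T_k$ by changing the signs of increments in that half. By (S3), $\rho_{\tilde T_k}=\rho_{T_k}$.

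To bound the tail, write $\omega_k(t)\cdot\xi_{k+1}=\int h_t\,dW$ with $h_t\in L^2(I_{k+1})$. When $t$ is uniform on $[0,1]$, the vector $h_t$ is centered Gaussian, and $\int_0^1\|h_t\|^2dt=\E|\xi_{k+1}|^2=3$. Hence $\int_0^1\|h_t\|^4dt\le27$.

The derivative $DG_k$ has a component on $I_k$ of squared norm $\frac12$. Its component on $I_{k+1}$ is
\[
-\lambda_k\int_0^1\sin\big(\lambda_k\omega_k(t)\cdot\xi_{k+1}+\phi_k(t)\big)\,h_t\,dx^k_t .
\]
Given $\xi_{k+1}$, this is a centered Gaussian vector with mean square norm at most $3\lambda_k^2$. As $\lambda_k\ge1$, we get $\E\|DG_k\|^4\le C\lambda_k^4$. A second differentiation gives
\[
\E\|D^2G_k\|^2\le2\lambda_k^2\int_0^1\|h_t\|^2dt+\lambda_k^4\int_0^1\|h_t\|^4dt\le C\lambda_k^4 .
\]
The functions $\sin$ and $\psi$ are bounded together with their first two derivatives. By (S1), it follows that $\int|K|^2d\rho_{T_k}\le C\alpha_k^2\lambda_k^4$. The total mass of $\rho_{T_k}$ is at most $\alpha_k^2=4A^2\lambda_k^{-2}$. Since $(\lambda_k)$ is geometric with ratio $2$,
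\[
\rho_f(|K|>N)\le CA^2\sum_k\min\big(\lambda_k^{-2},\,\lambda_k^2N^{-2}\big)\le C'A^2/N .\qedhere
\]
\end{proof}

\subsection{The density $f$ is not produced by any noise}

Let $X,X'$ be an admissible coupling for $f$. Unprimed quantities are evaluated at $X$, and primed ones at $X'$. Put $\Delta^k=x^k-(x^k)'$ and
\[
d_k=|\xi_k-\xi'_k|,\qquad R_k^2=(\Delta^k_2-\Delta^k_1)^2+\langle\Delta^k\rangle_2 .
\]
The semimartingale $\Delta^k$ has drift bounded by $1$, and $d\langle\Delta^k\rangle_t\le4dt$. By \textsc{It\^o}'s formula,
\[
d_k^2-R_k^2=2\int_0^2\big(\Delta^k_t-\Delta^k_{\lfloor n_kt\rfloor/n_k}\big)d\Delta^k_t .
\]
Hence there is an absolute constant $C_1$ such that
\begin{equation}\label{disc}
\E|d_k^2-R_k^2|\le C_1n_k^{-1/2}.
\end{equation}

The next lemma is the key estimate. It shows that a discrepancy on $I_{k+1}$ reappears on $I_k$, either as a displacement or as quadratic variation, whatever the coupling does.

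\begin{lemma}\label{LemStep}
There is an absolute constant $C_0\ge1$ such that, for every admissible coupling and every $k$, on the event $\{d_{k+1}>0\}$,
\[
\E\big[(\alpha_k/R_k)^{1/8}\,\big|\,\A_{2^{-k}}\big]\le C_0\big(1+(2\lambda_kd_{k+1})^{-1/8}\big).
\]
\end{lemma}

\begin{proof}
We drop the index $k$, and all probabilities are conditional on $\A_{2^{-k}}$. The numbers $S,S'$ and the functions $\Phi=\Phi_k(\cdot,\xi_{k+1})$ and $\Phi'=\Phi_k(\cdot,\xi'_{k+1})$ are then fixed. Define $\gamma\in(0,1)$ by
\[
\gamma^2=1-\exp\big(-\tfrac12\lambda_k^2d_{k+1}^2\big).
\]
We claim that, with an absolute constant $C$,
\begin{equation}\label{smallball}
\PP(R\le\eta^4\alpha\gamma)\le C\eta\qquad(0<\eta<1).
\end{equation}
Integrating \eqref{smallball} gives $\E(\alpha\gamma/R)^{1/8}\le1+C$. Since $\gamma\ge\frac12\min(1,\lambda_kd_{k+1})$, the lemma follows. We now prove \eqref{smallball}.

\emph{Step 1: the martingale terms are small.} Put $\bar G=\int_0^1\Phi'\,dx$. There is no drift on $[0,1]$, so $\bar G-G'=\int_0^1\Phi'\,d\Delta$ is the terminal value of a martingale. Its bracket is at most $R^2$, because $|\Phi'|\le1$. The martingale part $Q$ of $y-y'$ also has bracket at most $R^2$.

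A continuous martingale $U$ started at zero satisfies $\PP(\sup|U|>p,\ \langle U\rangle_1\le q^2)\le q^2/p^2$. So on $\{R\le\eta^4\alpha\gamma\}$, outside an event of probability at most $2\eta^2$,
\begin{equation}\label{good1}
|\bar G-G'|\le\eta^3\alpha\gamma,\qquad\sup|Q|\le\eta^3\alpha\gamma .
\end{equation}
The law of $y$ has density at most $2$ with respect to $\mu_W$. So outside an event of probability at most $4\eta$,
\begin{equation}\label{good2}
\inf_{t\le1}e^{-y_t^2/2}\ge\eta .
\end{equation}

\emph{Step 2: the parameters of the two drifts are close.} Assume $R\le\eta^4\alpha\gamma$, \eqref{good1} and \eqref{good2}. Let
\[
J_t=\int_0^t\big(b(r,y_r,Z)-b(r,y_r,Z')\big)dr .
\]
By \eqref{bbounds}, the function $J$ is monotone and $|J_1|\ge\frac\eta3|Z-Z'|$. By \eqref{sde} and \eqref{bbounds},
\[
\sup|y-y'-Q-J|\le\tfrac14\sup|y-y'| .
\]
This first gives $\sup|y-y'|\le\frac43(\sup|Q|+|J_1|)$. Evaluating at time $1$, we then get
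\[
|J_1|\le\tfrac32|y_1-y'_1|+2\sup|Q|\le4\eta^3\alpha\gamma .
\]
Therefore $|Z-Z'|\le12\eta^2\alpha\gamma$. By the definition of $Z$ and by \eqref{good1},
\begin{equation}\label{close}
\big|\sin G-(S/S')\sin\bar G\big|\le14\,\eta^2\gamma .
\end{equation}

\emph{Step 3: the event \eqref{close} is unlikely.} Both $G$ and $\bar G$ are integrals against the same Brownian motion $x$. So their joint law does not depend on how the two paths are coupled on $I_k$. By \eqref{kernel}, it is centered Gaussian, with variances $\frac12$ and correlation $1-\gamma^2$.

In particular, $\PP(|\cos G|\le\eta)\le C\eta$. Given $\bar G$, the variable $G$ is Gaussian with variance in $[\gamma^2/2,1/2]$, so its density modulo $2\pi$ is at most $C/\gamma$. For any real $c$, the set
\[
\{g\in[0,2\pi]:\ |\cos g|>\eta,\ |\sin g-c|\le14\eta^2\gamma\}
\]
has measure at most $56\,\eta\gamma$. Hence \eqref{close} has probability at most $C\eta$, which proves \eqref{smallball}.
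\end{proof}

The constants $C_0$ and $C_1$ do not depend on the parameters, which we now fix. Take
\begin{equation}\label{choice}
A=(2C_0)^8,\qquad c_k=(2^{k+4}C_0)^{-8},\qquad
n_k\ge\max\Big(4^{k^2},\ \frac{2^{2k+8}C_1^2}{(c_k\alpha_k)^4}\Big).
\end{equation}

\begin{proposition}\label{PropBad}
Every admissible coupling for $f$ satisfies $\PP(d_1\ge c_1\alpha_1/2)\ge3/4$. Consequently $f$ does not satisfy \textup{(N)}.
\end{proposition}

\begin{proof}
Choose $k_0$ with $I_{k_0}\subset[0,t_0]$. Then $\langle\Delta^{k_0}\rangle_2=4$, so $R_{k_0}\ge2$. Let $\Omega_{k_0+1}$ be the whole space, and for $k\le k_0$ put
\[
\Omega_k=\Omega_{k+1}\cap\{R_k\ge c_k\alpha_k,\ d_k\ge R_k/2\},\qquad
V_k=\E\big[(\alpha_k/R_k)^{1/8}1_{\Omega_{k+1}}\big].
\]
We have $V_{k_0}\le1$. For $k<k_0$, the event $\Omega_{k+1}$ belongs to $\A_{2^{-k}}$, and on it
\[
2\lambda_kd_{k+1}\ge AR_{k+1}/\alpha_{k+1}>0 .
\]
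Lemma~\ref{LemStep} and the choice of $A$ give $V_k\le C_0+\frac12V_{k+1}$. Hence $V_k\le2C_0$ for all $k\le k_0$.

If $R_k\ge c_k\alpha_k$ and $d_k<R_k/2$, then $|d_k^2-R_k^2|\ge\frac12(c_k\alpha_k)^2$. By \textsc{Markov}'s inequality, \eqref{disc} and \eqref{choice},
\[
\PP(\Omega_{k+1}\setminus\Omega_k)\le2C_0c_k^{1/8}+\frac{2C_1}{\sqrt{n_k}\,(c_k\alpha_k)^2}\le2^{-k-2}.
\]
Summing over $k$ gives $\PP(\Omega_1)\ge3/4$, which is the first claim. Since $d_1$ is at most a fixed multiple of $\|X-X'\|_\infty$, Lemma~\ref{LemCosy} rules out (N).
\end{proof}

\subsection{The density $\tilde f$ satisfies the innovation conjecture}

For $\tilde f$, the drift oscillates inside each cell, and $\xi_k$ hardly registers it.

\begin{proposition}\label{PropGood}
The density $\tilde f$ satisfies \textup{(I)}.
\end{proposition}

\begin{proof}
We prove pathwise uniqueness for the equation whose drift is a bounded version of the drift of $\tilde f$. Let $X,X'$ be two solutions driven by the same $\beta$. By \textsc{Girsanov}'s theorem both have law $\tilde f\mu_W$, so both satisfy \eqref{sdetilde}. Put
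\[
d_k=|\xi_k-\xi'_k|,\qquad z_k=|\tilde Z_k-\tilde Z'_k|,\qquad\zeta_k=\sum_{j\ge k}\|z_j\|_2<\infty,
\]
where $\|\cdot\|_2$ is the norm of $L^2(\PP)$.

By \eqref{bbounds} and \eqref{sdetilde}, we have $\sup|\tilde y^k-(\tilde y^k)'|\le3z_k$, and the two rescaled drifts differ by at most $3z_k$. In particular,
\begin{equation}\label{dz}
d_k\le5z_k .
\end{equation}
We have $\tilde S_k=\prod_{j>k}(1+\tilde Z_j\psi(\tilde y^j_1))$. Taking logarithms, we get $|1/\tilde S_k-1/\tilde S'_k|\le3\sum_{j>k}z_j$.

On the first half of $I_k$, both solutions have the increments of $\beta$. So \eqref{kernel} gives $\|G_k-G'_k\|_2\le\lambda_k\|d_{k+1}\|_2$. As $\alpha_k\lambda_k=2A$,
\[
\|z_k\|_2\le3A\|d_{k+1}\|_2+3\alpha_k\zeta_{k+1}.
\]
Sum these inequalities, and use $3\sum_k\alpha_k\le\frac34$ and then \eqref{dz}. This yields
\begin{equation}\label{rec}
\zeta_k\le12A\sum_{j>k}\|d_j\|_2\le60A\,\zeta_{k+1}.
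\end{equation}

Next, the process $b_t=b(t,\tilde y^j_t,\tilde Z_j)$ satisfies $\|b_t-b_r\|_2\le C|t-r|^{1/2}$, with $C$ absolute. Since $\epsilon_j$ has mean zero on each cell, the integral of $\epsilon_j(t)b_t$ over a cell has norm at most $Cn_j^{-3/2}$. Therefore $\xi_j(X)$ and $\xi_j(X')$ are both within $Cn_j^{-1/2}$ of $\xi_j(\beta)$ in $L^2$. By \eqref{choice}, $\|d_j\|_2\le C2^{-j^2}$.

The first inequality in \eqref{rec} now gives $\zeta_k\le CA2^{-k^2}$. Iterating \eqref{rec}, we get $\zeta_1\le(60A)^{k-1}\zeta_k$, which tends to $0$ as $k\to\infty$. So all the $z_k$ vanish, the two drifts agree, and $X=X'$.
\end{proof}

\begin{theorem}\label{ThmIso}
There is an absolute constant $C$ such that, for every $\delta\in(0,1/4]$, there are densities $f$ and $\tilde f$ with the following properties.
\begin{enumerate}[(i)]
\item Both take values in $[1-\delta,1+\delta]$, and their drifts at time $t$ are bounded by $2\delta\sqrt t$.
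\item $\rho_f=\rho_{\tilde f}$, and $\rho_f(|K|>N)\le C/N$ for all $N\ge1$.
\item $\tilde f$ satisfies the innovation conjecture.
\item $f$ does not satisfy \textup{(N)}. In particular, the filtration under $f\mu_W$ is not Brownian, and it cannot be immersed in the filtration of a noise.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) was checked in the construction. Item (ii) is Lemma~\ref{LemSpec}, since $A$ is absolute. Items (iii) and (iv) are Propositions~\ref{PropGood} and~\ref{PropBad}.
\end{proof}

\section{First application: the exact threshold for Brownian filtrations}\label{S5}

By Theorem~\ref{ThmIso}, an exact spectral criterion has to concern classes of laws. We first consider the class of laws which are no more noise sensitive than a given measure.

\begin{theorem}\label{ThmExact}
Let $\rho$ be a finite Borel measure carried by the finite subsets of $[0,1]$. The following assertions are equivalent.
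\begin{enumerate}[(i)]
\item $\kappa(\rho|_\tau)=0$ for every $\tau<1$.
\item Every density $g$ with $\rho_g\preceq\rho$ satisfies \textup{(I)}.
\item Every such density satisfies \textup{(B)}.
\item Every such density satisfies \textup{(N)}.
\item Every filter $F^u$ with $u\in L^2_a$ and $\rho^u\preceq\rho$ is invertible.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $\rho'\preceq\rho$ and $\tau<1$. Given a profile $s$, let $s^*$ be equal to $s$ on $[0,\tau]$ and to $1$ afterwards. Then
\[
\CC_s(\rho'|_\tau)\le\CC_{s^*}(\rho')\le C\big(1+\CC_s(\rho|_\tau)+\rho(K\neq\emptyset)\big),
\]
so $\kappa(\rho'|_\tau)=0$. Apply Theorem~\ref{ThmPos} to the density $\E[g|\F_\tau]$, or to the drift $u1_{[0,\tau]}$. This recovers $W_t$ from the past of the innovation, or of the output, for every $t<1$. The case $t=1$ follows by continuity. Thus (i) implies (ii) and (v). Clearly (ii) implies (iii), which implies (iv).

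Now suppose that $\kappa(\rho|_\tau)>0$ for some $\tau<1$. Apply the definition of the index to the profile $\min(s,s(\tau))$. We get a constant $C$ such that
\begin{equation}\label{lower}
\log(2/s(\tau))\le C\big(1+\CC_s(\rho)\big)\qquad\text{for every profile }s.
\end{equation}
Let $f$ be the density of Theorem~\ref{ThmIso}. Its tail bound gives
\begin{equation}\label{mlog}
m_{\rho_f}(N)\le C\log(2N)\qquad(N\ge1).
\end{equation}
Let $g$ be $f$ evaluated at the Brownian motion $(1-\tau)^{-1/2}(W_{\tau+(1-\tau)t}-W_\tau)$, $t\in[0,1]$. Then $\rho_g$ is the image of $\rho_f$ under the affine map from $[0,1]$ onto $[\tau,1]$. By \eqref{upper}, \eqref{mlog} and \eqref{lower}, we have $\rho_g\preceq\rho$.

If $g$ satisfied (N), so would $f$: restrict the noise to $[\tau,1]$, rescale time, and take $\N_\tau$ as initial $\sigma$-field. So (iv) fails.

Finally, $g$ is bounded above and away from zero, and its drift $v$ is bounded. For large $M$, the second process of Lemma~\ref{LemLoc} is therefore $v$ itself. So $\rho^{-v}=\rho^v\preceq\rho_g\preceq\rho$. The filter $F^{-v}$ is the innovation of $g$, and it is not invertible because $g$ fails (I). So (v) fails.
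\end{proof}

\begin{corollary}\label{CorMoment}
Let $\varphi:\{0,1,2,\dots\}\to[0,\infty)$ be nondecreasing and concave, with $\varphi(0)=0$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item $\sum_{n\ge1}\varphi(n)/n^2=\infty$.
\item Every density $g$ with $\int\varphi(|K|)\,d\rho_g<\infty$ satisfies \textup{(I)}.
\item Every such density satisfies \textup{(B)}.
\item Every such density satisfies \textup{(N)}.
\item Every filter $F^u$ with $u\in L^2_a$ and $\int\varphi(|K|)\,d\rho^u<\infty$ is invertible.
\end{enumerate}
\end{corollary}

\begin{proof}
By concavity, $\varphi(n)=p_\infty n+\sum_{N\ge1}p_N\min(n,N)$, with nonnegative summable coefficients. The sum $\sum_n\min(n,N)/n^2$ is comparable to $\log(2N)$. So (i) holds if and only if $p_\infty>0$ or $\sum_Np_N\log(2N)=\infty$.

Assume (i), and let $\int\varphi(|K|)d\rho<\infty$. If $p_\infty>0$, then $m_\rho$ is bounded. Otherwise, $\sum_Np_Nm_\rho(N)<\infty$ while $\sum_Np_N\log(2N)=\infty$. In both cases $\liminf m_\rho(N)/\log N=0$. By \eqref{compare} and Theorem~\ref{ThmPos}, assertions (ii) to (v) hold.

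Assume that (i) fails. By \eqref{mlog}, the density $f$ of Theorem~\ref{ThmIso} has a finite $\varphi$-moment, so (ii), (iii) and (iv) fail. Its drift $v$ satisfies $\rho^v\preceq\rho_f$, as above. By \eqref{upper} and \eqref{compare}, $m_{\rho^v}(N)\le C\log(2N)$. So the non-invertible filter $F^{-v}$ has a finite $\varphi$-moment, and (v) fails.
\end{proof}

\begin{example}
The \textsc{Malliavin--Sobolev} space $\mathbb D^{\theta,2}$, $\theta>0$, consists of the $g\in L^2(\mu_W)$ with $\int|K|^\theta d\rho_g<\infty$. Membership of a density in $\mathbb D^{\theta,2}$ forces a Brownian filtration if and only if $\theta\ge1$. On a finer scale, for $p>0$ the weight $n/\log^p(2+n)$ is comparable to a concave one, and finiteness of the corresponding moment forces a Brownian filtration if and only if $p\le1$.
\end{example}

\section{Second application: spectral factorization of noise filters}\label{S6}

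Fix $u\in L^2_a$. Let $\mathbb S$ be the set of $\{-1,1\}$-valued elements of $L^2(\rho^u)$, which is a complete metric space. For $\epsilon\in\mathbb S$, multiply the kernels of $\int_0^1u\,dW$ by $\epsilon$, and write the result as $\int_0^1u^\epsilon dW$. The map $\epsilon\mapsto u^\epsilon$ is an isometry into $L^2_a$, and all the $u^\epsilon$ have the spectral measure $\rho^u$.

\begin{theorem}\label{ThmFact}
For every $u\in L^2_a$, the set of $\epsilon\in\mathbb S$ such that $F^{u^\epsilon}$ is invertible is a dense $G_\delta$ subset of $\mathbb S$. In particular, $\rho^u$ is the spectral measure of an invertible filter.
\end{theorem}

\begin{proof}
For a continuous adapted process $Y$, put
\[
e(Y)=\int_0^1\E\big|W_t-\E[W_t\,|\,Y_r,\ r\le t]\big|^2dt .
\]
By continuity of $W$, a filter $F^w$ is invertible if and only if $e(F^w)=0$. The integrand is at most $1$. It is the infimum of $\E|W_t-H(Y_{t_1},\dots,Y_{t_n})|^2$ over bounded continuous $H$ and times $t_i\le t$. Hence $e$ is upper semicontinuous under convergence in probability of every $Y_t$. In particular, the sets
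\[
U_j=\{\epsilon\in\mathbb S:\ e(F^{u^\epsilon})<1/j\}
\]
are open. By \textsc{Baire}'s theorem, it remains to show that they are dense.

Fix $\epsilon\in\mathbb S$ and $h>0$. Let $\mathcal K_h$ consist of the singletons and of the sets whose last two points are at distance at least $h$. Write $u^\epsilon=p+q$, where $\int p\,dW$ is the part of $\int u^\epsilon dW$ whose kernels are carried by $\mathcal K_h$. Then $q\to0$ in $L^2_a$ as $h\to0$. Moreover, $p_t$ is $\F_{(t-h)^+}$-measurable. So $F^p$ is invertible, by induction over intervals of length $h$.

Let $(\varrho_n)$ be the \textsc{Rademacher} functions on $[0,1]$. Put $\epsilon_n(K)=\epsilon(K)$ on $\mathcal K_h$, and $\epsilon_n(K)=\varrho_n(\max K)\,\epsilon(K)$ elsewhere. Then $u^{\epsilon_n}_t=p_t+\varrho_n(t)q_t$, so $\epsilon_n$ is within distance $2\|q\|_{L^2_a}$ of $\epsilon$. Since $\varrho_n\to0$ weakly in $L^2([0,1])$, we have $F^{u^{\epsilon_n}}_t\to F^p_t$ a.s.\ for every $t$. By semicontinuity, $e(F^{u^{\epsilon_n}})\to0$. Thus $\epsilon_n\in U_j$ for large $n$, and $U_j$ is dense.
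\end{proof}

\begin{remark}
Theorem~\ref{ThmFact} concerns the spectral measure of a filter. We do not claim the analogous statement for every density, since a change of signs of the kernels need not preserve positivity. Note also that the law $f\mu_W$ of Theorem~\ref{ThmIso} is given as that of a weak solution of an equation with bounded drift. We have not represented it as the output law of a filter $F^u$. Properties (I), (B) and (N) depend only on the law.
\end{remark}

\end{document}
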